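# A Short Proof That the Maximum Output and Weight-Rounding Error of ReLU Networks Are NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding the weights of a trained neural network makes inference cheaper, but it also changes the output. Šíma and Vidnerová showed that computing the largest such change is NP-hard for two-layer ReLU networks. They derived this from their main theorem, the NP-hardness of maximizing the output of these networks over the unit cube. We give a simpler proof of the full theorem. For each vertex of a graph, one hidden unit takes the input of that vertex minus the inputs of its neighbors. Adjacent units cannot both have positive output, and hence the maximum total output is the independence number. The argument covers binary and real inputs at once, without case analysis, penalty terms, or convexity. It also yields the NP-hardness of the maximum error for every fixed rounding rule on the rationals that preserves $-1,0,1$ and is not the identity.

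**Keywords:** ReLU networks · Weight rounding · Maximum output · NP-hardness · Independent set.

## 1 Introduction

Neural networks (NNs) are increasingly run on devices with little memory and a limited energy supply. A standard way to fit a trained network into such a device is to store its weights with fewer bits [12]. One would then like a guarantee that the rounded network stays close to the original on every admissible input.

Šíma and Vidnerová [11] studied this question for networks of rectified linear units (ReLUs). They found that propagating intervals through a network gives very loose error bounds, and asked whether the ranges of neuron states could be determined more accurately. Their main theorem [11, Theorem 2] says that deciding whether a two-layer NN reaches a given output value on $[0,1]^n$ is NP-hard, even when the excitation of its output neuron is nonnegative. They state the analogue for binary inputs without proof, and they deduce the NP-hardness of the maximum weight-rounding error.

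In this paper, we prove these three statements from one observation: two adjacent vertices of a graph cannot each carry a larger number than the other. After fixing the model (Section 2), we turn this observation into a reduction from the independent set problem, whose NP-completeness is the only external fact needed (Section 3). We then identify the steps of earlier proofs that this argument eliminates (Section 4).

The construction has several precursors. The closest is the clause gadget of [11], which is exactly our network for a triangle. On binary inputs, our network counts the selected vertices that have no selected neighbor. This count is well known: it underlies a multilinear formula for the independence number [1, 5] and a recent hardness proof for graph labeling [10]. Independent sets have also been encoded in ReLU networks by Jordan and Dimakis [6], to show that Lipschitz constants are hard to approximate, and by Alkhouri et al. [2], who use a penalty unit for each edge. Other hardness proofs for two-layer networks appear in [4, 8, 9]. Our contribution is to apply the gadget of [11] to a whole graph and to bound its output directly at every real input.

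## 2 A Formal Model of Two-Layer NNs and Their Rounding

Since we prove hardness, the two-layer, single-output case of the model in [11] suffices. Let $R(\xi)=\max(0,\xi)$ be the ReLU function. A *two-layer NN* $\mathcal N$ has $n$ inputs $x=(x_1,\ldots,x_n)$, hidden units $1,\ldots,h$, and an output neuron $e$. The states $y_j$ of the hidden units, the *excitation* $\xi_e$ of the output neuron, and the output of the network are

$$y_j=R\Big(w_{j0}+\sum_{i=1}^n w_{ji}x_i\Big),\qquad \xi_e=w_{e0}+\sum_{j=1}^h w_{ej}y_j,\qquad \mathcal N(x)=R(\xi_e). \tag{1}$$

The weights, including the biases $w_{j0}$ and $w_{e0}$, are rational numbers written in binary. A zero weight stands for a missing connection.

A *weight rounding* adds a specified rational deviation to each weight. If $\widetilde{\xi_e}$ is the output excitation computed with the rounded weights, then the *weight-rounding error* at $x$ is

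$$E(x)=\big|\xi_e-\widetilde{\xi_e}\big|. \tag{2}$$

## 3 Maximizing the Output and the Error is NP-hard

An instance of the *maximum output* problem (MO) consists of a NN $\mathcal N$ and a rational threshold $M>0$. The question is whether $\mathcal N(x)\ge M$ for some $x$ in the input domain. The following theorem contains both Theorems 1 and 2 of [11].

**Theorem 1.** *For each of the input domains $\{0,1\}^n$ and $[0,1]^n$, MO is NP-hard for two-layer NNs. This holds even for networks whose output excitation is always nonnegative, whose biases are zero, and whose weights lie in $\{-1,0,1\}$.*

*Proof.* Let $G$ be a simple undirected graph on the vertices $1,\ldots,n$, and write $i\sim j$ for adjacency. Let $\alpha(G)$ be the largest size of an independent set, that is, a set of pairwise nonadjacent vertices. Given $G$ and an integer $k\ge1$, deciding whether $\alpha(G)\ge k$ is NP-complete (it is the Clique problem [7] in the complement graph).

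Let $\mathcal N_G$ be the two-layer NN with

$$y_j=R\Big(x_j-\sum_{i\sim j}x_i\Big)\quad\text{for } j=1,\ldots,n,\qquad \mathcal N_G(x)=\xi_e=\sum_{j=1}^n y_j\ge0. \tag{3}$$

Take any $x\in[0,1]^n$. If $y_j>0$, then $x_j>x_i$ for every neighbor $i$ of $j$. This cannot hold at both ends of an edge, so the vertices $j$ with $y_j>0$ form an independent set. Since every $y_j\le1$, we get $\mathcal N_G(x)\le\alpha(G)$.

If $x\in\{0,1\}^n$ is the characteristic vector of a largest independent set, then $y_j=1$ for every $j$ in that set, so $\mathcal N_G(x)\ge\alpha(G)$. Therefore

$$\max_{x\in\{0,1\}^n}\mathcal N_G(x)=\max_{x\in[0,1]^n}\mathcal N_G(x)=\alpha(G), \tag{4}$$

and mapping $(G,k)$ to $\mathcal N_G$ with $M=k$ is a polynomial-time reduction for both domains. □

As in [11], the threshold can also be prescribed in advance. If the output weights are changed from $1$ to $M/k$, the network reaches $M$ iff $\alpha(G)\ge k$.

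We turn to the *maximum weight-rounding error* problem (MWRE). An instance consists of a NN, a weight rounding, and a rational $M>0$, and the question is whether $E(x)\ge M$ for some $x\in[0,1]^n$. We borrow from [11, Corollary 1] the idea of letting the rounding affect only the output weights. There these weights are set to zero, but any change will do.

Call $\rho:\mathbb Q\to\mathbb Q$ a *nontrivial rounding rule* if it preserves $-1$, $0$, and $1$ and is not the identity. Examples are rounding to the nearest integer and rounding to a fixed number of significant bits.

**Corollary 1.** *For two-layer NNs, MWRE is NP-hard, even if all weights are rounded by any one fixed nontrivial rounding rule $\rho$.*

*Proof.* Fix $w\in\mathbb Q$ with $\delta=|w-\rho(w)|>0$, and change the $n$ output weights of $\mathcal N_G$ from $1$ to $w$. Applying $\rho$ leaves the hidden layer and the zero output bias unchanged, so

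$$E(x)=\Big|\big(w-\rho(w)\big)\sum_{j=1}^n y_j\Big|=\delta\,\mathcal N_G(x). \tag{5}$$

By (4), this error reaches $M=\delta k$ on $[0,1]^n$ iff $\alpha(G)\ge k$. □

This completes the proof of the hardness results of [11]. Because (4) is an exact identity, it also transfers hardness of approximation.

**Corollary 2.** *Fix $0<\varepsilon<1$ and assume $\mathrm P\ne\mathrm{NP}$. For two-layer NNs with $n$ inputs, $n$ hidden units, and zero biases, neither of the following maxima over $[0,1]^n$ can be approximated within a factor of $n^{1-\varepsilon}$ in polynomial time:*

1. *the maximum output, even if all output weights equal $1$;*
2. *the maximum error under any fixed nontrivial rounding rule.*

*Proof.* Zuckerman [13] proved that approximating the clique number of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard. By complementation, the same holds for $\alpha(G)$. For the networks constructed above, the two maxima are $\alpha(G)$ and $\delta\,\alpha(G)$ by (4) and (5). □

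For unrestricted two-layer networks, the maximum output is already known to be hard to approximate within any multiplicative factor [3]. The first part of Corollary 2 concerns the narrower class of plain sums of ReLUs.

## 4 Comparison with Earlier Proofs

Tab. 1 lists the earlier two-layer constructions that are closest to Theorem 1. Some were stated for reachability, positivity, or minimization, and give MO after minor changes. Each needs a separate step to show that fractional inputs cannot outperform the intended binary ones.

**Table 1.** Two-layer constructions for instances with $n$ variables or vertices and $r$ clauses or edges.

| Construction | Source problem | Hidden units | Treatment of fractional inputs |
|---|---|---|---|
| Šíma, Vidnerová [11] | positive 1-in-3-SAT | $3r$ | three sign cases, then the equality case of the gadget |
| Sälzer, Lange [9] | 3-SAT | $2n+r$ | a gadget forcing each input to be binary |
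| Nguyen [8] | 3-SAT | $n+r+1$ | a smaller gadget for the same purpose |
| Froese et al. [4] | positive cut | $2r$ | decomposition of the input into cut vectors |
| Unit-weight variant of [4] | Max-Cut | $2r$ | a convex function attains its maximum at a cube vertex |
| Alkhouri et al. [2] | independent set | $n+r$ | edge penalties are shown to outweigh vertex rewards |
| Theorem 1 | independent set | $n$ | no separate step |

The shortest earlier argument known to us is the Max-Cut variant, which we regard as folklore. Its network sums $R(x_i-x_j)+R(x_j-x_i)$ over the edges. One checks that this sum counts the cut edges at binary inputs, that it is convex, and that its maximum over the cube is therefore attained at a binary input. The proof of Theorem 1 has no counterpart to the last two steps. Restricting it to binary inputs would not shorten it at all.

Nor is convexity used implicitly. The proof needs only that the hidden activation function is nonnegative, vanishes on $(-\infty,0]$, is at most $1$ on $[0,1]$, and equals $1$ at $1$. Thus (4) remains true, with the same proof, for the step function that is $1$ on positive arguments and $0$ elsewhere. The cut identity fails for this activation: on a triangle, the input $(0,\frac12,1)$ gives the value $3$, whereas the largest cut has $2$ edges.

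## 5 Conclusion

We have shown that the independence number of an $n$-vertex graph is the maximum of a sum of $n$ bias-free ReLUs over the unit cube. The proof only compares the inputs at the two ends of an edge. This identity gives the NP-hardness of the maximum output of two-layer networks, for binary and real inputs and with nonnegative output excitation, as well as the NP-hardness of the maximum weight-rounding error. These are worst-case statements. It remains of interest to find properties of trained networks under which the error can be bounded both tightly and efficiently.

## References

1. Abello, J., Butenko, S., Pardalos, P.M., Resende, M.G.C.: Finding independent sets in a graph using continuous multivariable polynomial formulations. J. Glob. Optim. **21**, 111–137 (2001)
2. Alkhouri, I.R., Atia, G.K., Velasquez, A.: A differentiable approach to combinatorial optimization using dataless neural networks. CoRR, arXiv:2203.08209 (2022)
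3. Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. In: Proc. ICLR 2026 (2026). Extended version: arXiv:2509.22849
4. Froese, V., Grillo, M., Skutella, M.: Complexity of deciding injectivity and surjectivity of ReLU neural networks. CoRR, arXiv:2405.19805 (2024)
5. Harant, J., Pruchnewski, A., Voigt, M.: On dominating sets and independent sets of graphs. Comb. Probab. Comput. **8**, 547–553 (1999)
6. Jordan, M., Dimakis, A.G.: Exactly computing the local Lipschitz constant of ReLU networks. In: Proc. NeurIPS 2020 (2020). arXiv:2003.01219
7. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press (1972)
8. Nguyen, T.: Understanding the NP-completeness of ReLU neural network verification: Unified reductions and Lean 4 formalization. CoRR, arXiv:2612.42414 (2027)
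9. Sälzer, M., Lange, M.: Reachability in simple neural networks. Fundam. Inform. **189**, 241–259 (2022). https://doi.org/10.3233/FI-222160
10. Shahverdikondori, M., Elahi, S., Thiran, P., Kiyavash, N.: Neighborhood-aware graph labeling problem. CoRR, arXiv:2602.08098 (2026)
11. Šíma, J., Vidnerová, P.: Weight-rounding error in deep neural networks. In: Proc. ECML PKDD 2025 (2025)
12. Sze, V., et al.: Efficient Processing of Deep Neural Networks. Morgan & Claypool Publishers (2020)
13. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. **3**, 103–128 (2007)
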